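# Statistical ranking with reactive covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Plackett–Luce model with dynamic covariates treats the covariates as fixed before any comparison is made. Handicaps, ratings and betting odds instead react to earlier results. We ask how well objects can be ranked when this feedback is unrestricted. On every connected hypergraph with sufficiently large degrees, we construct two processes with exactly the same distribution of covariates and rankings. They place two given objects in opposite orders, by a margin that grows linearly with their graph distance. For a class of random designs with degrees of order $D$, under the usual incoherence condition, we show that the minimax entrywise error is of order $\min\{1,(\sqrt{\log n}+\mathrm{diam})/\sqrt D\}$. On Erdős–Rényi hypergraphs, uniform consistency is therefore possible if and only if $D\gg(\log n/\log\log n)^2$, and maximum likelihood attains the optimal rate. We also find the minimax rate for the covariate effect on general hypergraphs, including when incoherence degenerates.

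## 1 Introduction

Rankings of many objects are often inferred from contests among a few of them at a time. The standard tool is the Plackett–Luce (PL) model, whose pairwise case is the Bradley–Terry (BT) model. Dong, Han, Jiang and Xu (2024) extended it to covariates that change between contests. In their PlusDC model, an edge $e=\{j_1,\dots,j_r\}$ is ranked according to

$$
\mathbb P\{j_1\succ\cdots\succ j_r\mid e\}=\prod_{k=1}^r\frac{\exp\{u^*_{j_k}+X_{e,j_k}^\top v^*\}}{\sum_{i=k}^r\exp\{u^*_{j_i}+X_{e,j_i}^\top v^*\}}. \tag{1.1}
$$

They prove that the maximum likelihood estimator (MLE) is uniformly consistent. Their bound for the utilities $u^*$ grows with a hypergraph diameter, which enters through a chaining argument.

This theory conditions on all the covariates and takes the rankings to be independent. Yet two of the three covariates in their horse-racing study are the weight carried and the betting odds, and both respond to how a horse has run before. Conditioning on later values of such a covariate changes the law of the earlier rankings. We call these covariates *reactive* and ask:

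> How accurately can the objects be ranked when the covariates may react to earlier results?

We find that the diameter then becomes an obstacle for every estimator. Feedback leaves an ambiguity in $v^*$ that no bias correction removes, and this ambiguity accumulates along paths of the comparison graph.

### 1.1 Related work

For fixed covariates, Yan (2025) proves consistency and asymptotic normality in the pairwise case. The strongest bounds we know for (1.1) on general hypergraphs are those of Liu, Lin, Han and Xu (2026, Remark 1). In the notation of Section 2, they are

$$
\|\hat u-u^*\|_\infty\lesssim\Delta\max\Big\{\sqrt{\frac{\log n}{h_{\mathcal H}}},\frac{n\Delta}{N}\Big\},\qquad
\|\hat v-v^*\|_2\lesssim\max\Big\{\sqrt{\frac{\log n}{N}},\frac{n\Delta}{N}\Big\}, \tag{1.2}
$$

where $\Delta$ is a diameter of weakly admissible sequences. Both papers assume independent outcomes given the design. Without covariates, the entrywise rate on Erdős–Rényi graphs of degree $D$ is $\sqrt{\log n/D}$ (Chen et al., 2019). General graphs are studied by Han, Luo and Xu (2026) and Yang and Ma (2026).

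Feedback combined with individual effects is a classical difficulty in panel data (Nickell, 1981; Chamberlain, 2022). Bonhomme, Dano and Graham (2023) show that it can destroy point identification in short binary-choice panels. The confounding of heterogeneity with reinforcement goes back at least to Feller (1943).

In adaptive linear regression, Lai and Wei (1982) found a logarithmic condition for the consistency of least squares. The lower bound closest to ours is due to Khamaru et al. (2021); see also Lin et al. (2023, Proposition 2.2). For a specially constructed design with $p$ regressors and $N\gtrsim p^3$ Gaussian observations, it shows that adaptivity inflates the squared error of one coefficient by a factor $p\log N$. Here the hypergraph and its order of play are prescribed, $N$ may be linear in the number of parameters, and the main target is the ranking.

### 1.2 Contribution

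(i) We construct exactly indistinguishable processes that reverse the order of two objects, on an arbitrary hypergraph with large degrees (Theorem 1). For pairwise comparisons, a single publicly known feedback rule suffices (Proposition 1).

(ii) We bound the error of the MLE under arbitrary feedback (Theorem 2). This gives the minimax rate for $v^*$ in terms of the degree sequence (Corollary 1).

(iii) We determine the minimax entrywise rate for $u^*$ on random designs made of overlapping seasons (Theorem 3). We also prove that fixed covariates allow consistency on designs where reactive covariates do not (Proposition 2).

The main new device is a posterior resampling construction. It uses the exchangeability of a parameter and a posterior draw, familiar from the analysis of Thompson sampling (Russo and Van Roy, 2014). The upper bounds use the method of mixtures (Abbasi-Yadkori, Pál and Szepesvári, 2011) and a variant of the level-set chaining in Dong et al. (2024).

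### 1.3 Organization

Section 2 describes the model and the comparison graphs. Section 3 treats identifiability, Section 4 the MLE, and Section 5 random designs. Section 6 discusses limitations. All proofs are in the supplementary sections.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. The degree $\deg(j)$ counts the edges containing $j$, and $\partial U$ is the collection of edges meeting both $U$ and $U^c$. Graph distance and diameter are denoted by $\mathrm{dist}$ and $\mathrm{diam}(\mathcal H)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters $M,R,d,\kappa$ introduced below. Throughout, $n$ is sufficiently large.

## 2 Methodology

### 2.1 PL model with reactive covariates

The objects in $[n]$ are compared on edges $e_1,\dots,e_N$, in this order. Repeated edges are allowed. We observe the covariates $X_{t,j}\in\mathbb R^d$, $j\in e_t$, and the rankings $\pi_t$.

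**Assumption 1 (Schedule).** The hypergraph $\mathcal H$ and the order of its edges are nonrandom. Moreover, $\mathcal H$ is connected, $2\le|e_t|\le M$, and $N\le n^{2M}$.

**Assumption 2 (Feedback).** There is a filtration $(\mathcal F_t)$ such that $X_{t,j}$ is $\mathcal F_{t-1}$-measurable, $\pi_t$ is $\mathcal F_t$-measurable, and $\pi_t$ has the law (1.1) given $\mathcal F_{t-1}$.

**Assumption 3 (Boundedness).** For some $R\ge1$, we have $\|X_{t,j}\|_1\le R$, and $\theta^*=(u^*,v^*)$ satisfies $\|\theta^*\|_\infty\le R$ and $\mathbf 1^\top u^*=0$.

A *mechanism* is a parameter together with a law satisfying these assumptions. The rule generating the covariates is unknown, may be randomized, and may depend on $\theta^*$. For example, odds may reflect knowledge of a horse that the statistician lacks.

Following Dong et al., break each edge into the pairs joining its smallest vertex to its other vertices. Let $Q$ be the incidence matrix of these pairs and $K$ the matrix of covariate differences. Thus the entry of $Q^\top a+Kb$ at the pair $(i,j)$ of $e_t$ is $a_j-a_i+(X_{t,j}-X_{t,i})^\top b$. Define the *cyclic energy*

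$$
S=\min\{\|Q^\top a+Kb\|_2^2:\ a\in\mathbb R^n,\ \|b\|_2=1\}.
$$

This quantity is observable, and always $S\lesssim N$. The identifiability condition of Dong et al. is $S>0$. Their incoherence and nondegeneracy assumptions together amount to $S\gtrsim N$. We study the risks

$$
\mathfrak R_u(s)=\inf_{\hat u}\sup\mathbb E\big[\|\hat u-u^*\|_\infty\mathbb I_{\{S\ge s\}}\big],\qquad
\mathfrak R_v(s)=\inf_{\hat v}\sup\mathbb E\big[\|\hat v-v^*\|_2\mathbb I_{\{S\ge s\}}\big],
$$

where the suprema run over all mechanisms on the given schedule.

### 2.2 Comparison graphs

#### 2.2.1 Deterministic graph designs

The modified Cheeger constant is $h_{\mathcal H}=\min_U|\partial U|/\min\{|U|,|U^c|\}$. A strictly increasing sequence of nonempty vertex sets $(U_k)$ is *weakly admissible* if, at each step, at least half of the edges in $\partial U_k$ meet $U_{k+1}\setminus U_k$. Let $\Delta_{\mathcal H}$ be the greatest length of such a sequence. This is $\mathrm{diam}(\mathcal A_{\mathcal H}(1/2))$ in Dong et al., and it exceeds $\mathrm{diam}(\mathcal H)$.

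The cost of feedback is measured by

$$
\Lambda(\delta)=\sum_{j\in[n]}\log\{2+\delta^2\deg(j)\}.
$$

For $\alpha\ge1$,

$$
n\log2\le\Lambda(\delta)\le\Lambda(\alpha\delta)\le(1+2\log_2\alpha)\Lambda(\delta). \tag{2.1}
$$

The ratio $\Lambda(\delta)/\delta^2$ decreases from $\infty$ to $0$. Let $\delta_s$ be the unique solution of $\delta^2s=\Lambda(\delta)$. Jensen's inequality gives $\Lambda(\delta)\le n\log(2+\delta^2MN/n)$, and hence

$$
\delta_s\lesssim\sqrt{\frac ns\log\Big(2+\frac Ns\Big)}. \tag{2.2}
$$

The two sides have the same order when all degrees are comparable.

#### 2.2.2 Random graph models

A *season design* starts from sets $V_1,\dots,V_L$ of size $m\ge n^{1/\kappa}$ that cover $[n]$. Each object belongs to at most $\kappa$ of these seasons. Two seasons are either disjoint or share at least $m/\kappa$ objects. The graph joining overlapping seasons is connected, and $\Gamma$ denotes its diameter.

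In each season, subsets of size between $2$ and $M$ become edges independently. For every pair of objects in the season, the expected number of its edges containing that pair lies in $[D/(\kappa m),\kappa D/m]$. The edges are played in any order chosen in advance.

The case $L=1$ includes Erdős–Rényi hypergraphs and the homogeneous NURHM model of Dong et al. A chain of seasons describes a sport in which generations of players replace one another.

## 3 Model identifiability

For fixed covariates, $S>0$ identifies the parameter. Under feedback, even $S\gtrsim N$ leaves an ambiguity.

**Theorem 1 (Indistinguishable processes).** *Let $d=1$. There are constants $c_0,C_0>0$ with the following property. Suppose $\delta\in(0,1]$ and $\Lambda(\delta)\ge C_0n$. For distinct objects $j_0,j_1$, put*

$$
\varrho=\tfrac18\min\{1,\ \delta\,\mathrm{dist}(j_0,j_1)\}.
$$

*Then there are two mixtures of mechanisms, $\mathbb P_0$ and $\mathbb P_1$, such that:*

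1. *The covariates and rankings have the same joint distribution under $\mathbb P_0$ and $\mathbb P_1$.*
2. *Under $\mathbb P_0$, $v^*=0$ and $u^*_{j_0}-u^*_{j_1}\ge\varrho$. Under $\mathbb P_1$, $v^*=\delta$ and $u^*_{j_1}-u^*_{j_0}\ge\varrho$.*
3. *With probability at least $1-e^{-c_0n/\log n}$, we have $S\ge c_0\Lambda(\delta)/\delta^2$.*

**Remark 1.** Suppose that all degrees are of order $D\to\infty$. Taking $\delta$ to be a large multiple of $D^{-1/2}$ gives $S\gtrsim N$. The design then satisfies the incoherence and nondegeneracy assumptions, but two objects are reversed by a margin of order $\min\{1,\mathrm{diam}(\mathcal H)/\sqrt D\}$. Taking $\delta=1$ gives $S\gtrsim n\log D$ and reverses even adjacent objects by a constant margin.

In the construction, each object has a latent level, and an observer of its record holds a posterior for that level. At geometrically spaced times, a second value is drawn from this posterior. Under $\mathbb P_0$, the level stays fixed and the covariate moves in proportion to the level minus the draw. Under $\mathbb P_1$, the level moves to the draw and the covariate records the move. Exchangeability makes these updates indistinguishable.

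We then add the gradient of a distance function to the covariate. This leaves $S$ unchanged and spreads the ambiguity across the graph. Age differences are a natural example of such a gradient: birth dates differ little within a match and greatly across generations.

The feedback rules in this construction use private information. For pairwise comparisons that is unnecessary.

**Proposition 1 (Public odds).** *If every edge has size two, Theorem 1 holds with covariates that are deterministic functions of the past results. The same functions are used by every mechanism in both mixtures. Up to scaling and a fixed gradient, they are the log-odds of a Bayesian forecaster.*

## 4 Uniform consistency of the MLE

Let $l(\theta)$ be the sum of the logarithms of (1.1) over all comparisons. Let $(\tilde u,\hat v)$ maximize $l$ over $\|\theta\|_\infty\le2R$, and let $\hat u$ be $\tilde u$ after centering.

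**Theorem 2 (The MLE under feedback).** *Fix $s>0$. For every mechanism, with probability at least $1-2n^{-M}$, the event $S\ge s$ implies*

$$
\|\hat v-v^*\|_2\lesssim\delta_s,\qquad
\|\hat u-u^*\|_\infty\lesssim\Delta_{\mathcal H}\Big(\delta_s+\sqrt{\frac{\log n}{h_{\mathcal H}}}\Big).
$$

When these bounds tend to zero, $(\hat u,\hat v)$ lies in the interior of the box. By concavity it is then the unconstrained MLE.

If $s\asymp N$, then $\delta_s\lesssim\sqrt{n/N}\lesssim h_{\mathcal H}^{-1/2}$. Uniform consistency under the design conditions of Dong et al. therefore survives arbitrary feedback. The next result shows that the fixed-design bound for $\hat v$ in (1.2) does not survive.

**Corollary 1 (Minimax bounds on general hypergraphs).** *Let $d=1$. There is a constant $C$ such that, whenever $\Lambda(\min\{1,\delta_s\})\ge Cn$,*

$$
\mathfrak R_v(s)\asymp\min\{1,\delta_s\},
$$

$$
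\min\{1,\ \mathrm{diam}(\mathcal H)\,\delta_s\}\ \lesssim\ \mathfrak R_u(s)\ \lesssim\ \Delta_{\mathcal H}\Big(\delta_s+\sqrt{\frac{\log n}{h_{\mathcal H}}}\Big).
$$

No expansion or balance condition is needed. For comparable and diverging degrees, the hypothesis holds for all $s$ up to a small constant multiple of $N$. At that end of the range, the optimal error for $v^*$ is $\sqrt{n/N}$.

## 5 Uniform consistency under random designs

For season designs, the lower bound in Corollary 1 is sharp once the ordinary sampling error is added. Risks are computed conditionally on the hypergraph.

**Theorem 3 (Minimax entrywise rate).** *Let $d=1$. There are constants $c_*,C_*>0$ such that a season design with $D\ge C_*\log n$ satisfies the following with probability at least $1-n^{-2}$. For every order of play and every $0<s\le c_*N$,*

$$
\mathfrak R_u(s)\asymp\min\Bigg\{1,\ \sqrt{\frac{\log n}{D}}+\mathrm{diam}(\mathcal H)\sqrt{\frac ns\log\Big(2+\frac Ns\Big)}\Bigg\}.
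$$

*The same holds with $\Gamma+\log n/\log D$ in place of $\mathrm{diam}(\mathcal H)$. When $L=1$, the estimator $\hat u$ attains this rate.*

For several seasons, the rate is attained by refitting each season at $v=\hat v$ and aligning the fits on their overlaps.

**Remark 2 (The sparsity threshold).** For $L=1$ and $s=c_*N$, Theorem 3 gives

$$
\mathfrak R_u(s)\asymp\min\Big\{1,\ \frac1{\sqrt D}\Big(\sqrt{\log n}+\frac{\log n}{\log D}\Big)\Big\}.
$$

Uniformly consistent estimation is thus possible if and only if

$$
D\gg\Big(\frac{\log n}{\log\log n}\Big)^2.
$$

This threshold lies well above the connectivity threshold $\log n$.

The following result confirms that feedback causes the term $\Gamma/\sqrt D$.

**Proposition 2 (Fixed covariates).** *On the event in Theorem 3, suppose that the covariates are nonrandom and $S\ge c_*N$. Then some estimator has expected entrywise error*

$$
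\lesssim\frac{\log n}{\sqrt D}+\Gamma\Big(\frac{\log^2n}{D}+\sqrt{\frac{\log n}{mD}}\Big).
$$

For example, let $\Gamma\asymp\sqrt D$ and $D\gg\log^4n$. Uniform consistency is then possible for every fixed design with $S\ge c_*N$. With reactive covariates and the same bound on $S$, it is impossible, however large the seasons are.

## 6 Discussion

With reactive covariates, comparing objects $\Gamma$ generations apart requires many more than $\Gamma^2$ contests per object. Adding objects to each generation does not compensate. This is a worst-case statement and does not imply that any effect reported by Dong et al. is spurious.

Several questions remain open. On general hypergraphs, our upper and lower bounds for $u^*$ involve different diameters. The lower bounds are stated for one covariate, and the constants are not optimized. Finally, we prove the lower bound for a publicly known rule only for pairwise comparisons.

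# Supplementary

## A Preliminaries

Consider the log-likelihood of one ranking as a function of the log-scores on its edge. Its gradient has entries bounded by $M$ that sum to zero. At the true scores, the gradient has conditional mean zero.

The negative Hessian is $\sum_k\{\mathrm{diag}(p_k)-p_kp_k^\top\}$, where $p_k$ is the vector of choice probabilities at stage $k$. This is a graph Laplacian on the edge. For $\|\theta\|_\infty\le2R$, all its pair weights lie between two positive constants, with the first stage giving the lower bound.

Delete the coordinate of the smallest vertex from each gradient at $\theta^*$, and stack the results into a vector $\varepsilon$. Write $z=Q^\top a+Kb$. If $\theta=\theta^*+(a,b)$ satisfies $\|\theta\|_\infty\le2R$, then

$$
l(\theta)-l(\theta^*)\le\langle\varepsilon,z\rangle-c_1\|z\|_2^2. \tag{A.1}
$$

For fixed $(a,b)$, the blocks of $z$ are predictable. The conditional Hoeffding lemma gives, with $\sigma^2=M^3$,

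$$
\mathbb E\exp\{\langle\varepsilon,z\rangle-\tfrac12\sigma^2\|z\|_2^2\}\le1. \tag{A.2}
$$

The next lemma is used for both the upper and the lower bounds.

**Lemma 1.** *For each $\delta\ge0$ there is a probability measure $\mu$ on $\mathbb R^n$, depending only on $\mathcal H$ and $\delta$, with the following property. For all vectors $a,y$, all $\lambda,\alpha>0$, and all $q$ with $\|q\|_\infty\le\alpha\delta$,*

$$
\log\int e^{\langle y,Q^\top(\gamma-a)\rangle-\frac\lambda2\|Q^\top(\gamma-a)\|_2^2}\,d\mu(\gamma)
\ge-\|Q^\top a+q\|_2^2-\alpha^2Mn-\frac{\Lambda(\delta)}2-\frac n2\log(1+\lambda).
$$

*Proof.* Give the broken pair $r=(i,j)$ the weight

$$
\omega_r=\big(1+\delta^2\min\{\deg(i),\deg(j)\}\big)^{-1}.
$$

Regard $\mathcal L=QQ^\top$ and $\mathcal L_\omega=Q\,\mathrm{diag}(\omega)Q^\top$ as operators on $\mathbf 1^\perp$. Let $\mu$ be the centered Gaussian measure on that space with precision $\mathcal L_\omega$. We may assume $a\in\mathbf 1^\perp$.

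Substitute $\gamma=a+x$. A linear term in the exponent can only increase a centered Gaussian integral, so the integral is at least

$$
e^{-a^\top\mathcal L_\omega a/2}\,\{\det\mathcal L_\omega/\det(\mathcal L_\omega+\lambda\mathcal L)\}^{1/2}.
$$

Root any spanning tree and charge each pair to its endpoint farther from the root. This shows that the product of the weights on the tree is at least $e^{-\Lambda(\delta)}$. The matrix-tree theorem gives $\det\mathcal L_\omega\ge e^{-\Lambda(\delta)}\det\mathcal L$. Also $\mathcal L_\omega+\lambda\mathcal L\preceq(1+\lambda)\mathcal L$.

Finally,

$$
\tfrac12a^\top\mathcal L_\omega a\le\|Q^\top a+q\|_2^2+\alpha^2\delta^2\sum_r\omega_r,
\qquad
\delta^2\sum_r\omega_r\le\sum_{r=(i,j)}\Big(\frac1{\deg(i)}+\frac1{\deg(j)}\Big)\le Mn.\qquad\square
$$

**Lemma 2.** *Fix $0\le\delta\le N$. With probability at least $1-e^{-n}$, every $z=Q^\top a+Kb$ with $\|b\|_2\le\delta$ satisfies*

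$$
\langle\varepsilon,z\rangle\le C_1\{\|z\|_2^2+\Lambda(\delta)\} \tag{A.3}
$$

*and*

$$
\langle\varepsilon,z\rangle\le\tfrac12c_1\|z\|_2^2+C\Lambda(\delta). \tag{A.4}
$$

*Proof.* For fixed $b$, put

$$
Z_b=\int\exp\{\langle\varepsilon,Q^\top\gamma+Kb\rangle-\tfrac12\sigma^2\|Q^\top\gamma+Kb\|_2^2\}\,d\mu(\gamma).
$$

By (A.2), $\mathbb EZ_b\le1$. The $\delta$-ball has a $1/N$-net with at most $(3N^2)^d\le e^n$ points. With probability at least $1-e^{-n}$, we have $Z_b\le e^{2n}$ throughout the net.

Expand the exponent around $\gamma=a$. Apply Lemma 1 with $y=\varepsilon-\sigma^2z$, $\lambda=\sigma^2$, $q=Kb$ and $\alpha=2R$. For every $a$, this gives

$$
\log Z_b\ge\langle\varepsilon,z\rangle-(1+\sigma^2/2)\|z\|_2^2-C\Lambda(\delta).
$$

Thus (A.3) holds on the net. Moving $b$ by at most $1/N$ changes $\langle\varepsilon,z\rangle$ and $\|z\|_2$ by $O(1)$, so it holds on the ball. To obtain (A.4), apply (A.3) to $\tau z$ with $\tau=\min\{1,c_1/(2C_1)\}$. $\square$

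## B Model identifiability

In this section $\Lambda=\Lambda(\delta)$ and

$$
g_j=\tfrac12\min\{\mathrm{dist}(j,j_1),1/\delta\}.
$$

The function $g$ varies by at most $1/2$ on each edge. Moreover,

$$
0\le\delta g_j\le\tfrac12,\qquad \tfrac12\delta(g_{j_0}-g_{j_1})=2\varrho,\qquad \varrho\ge\delta/8. \tag{B.1}
$$

### B.1 Proof of Theorem 1

**Step I: one object.** Divide the appearances of an object into consecutive epochs of lengths $T_k=16^k\lceil\delta^{-2}\rceil$, $k\ge1$. Set $x_1=0$. Draw a level $y_1$ from the continuously differentiable density

$$
p_0(y)=\frac{16}\delta\cos^2\Big(\frac{8\pi y}\delta\Big)\,\mathbb I_{\{|y|\le\delta/16\}}.
$$

At each appearance in epoch $k$, the object produces a performance equal to $y_k$ plus a fresh standard Gumbel variable.

Let the record $\mathcal R_k$ consist of the performances in the first $k$ epochs and the jumps $\xi_1,\dots,\xi_{k-1}$ defined below. Let $p_k$ be the conditional density of $y_k$ given $\mathcal R_k$. Using fresh randomness, draw $y_k'$ from $p_k$, and update as follows:

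$$
\begin{aligned}
\text{under }\mathbb P_0:&\qquad y_{k+1}=y_k,&\xi_k&=y_k-y_k';\\
\text{under }\mathbb P_1:&\qquad y_{k+1}=y_k',&\xi_k&=y_k'-y_k.
\end{aligned}
$$

In both cases, $x_{k+1}=x_k+\xi_k/\delta$.

We claim that $(\mathcal R_k,y_k)$ has the same law under both constructions. This is clear for $k=1$. If it holds for $k$, the two constructions use the same $p_k$. Given $\mathcal R_k$, the variables $y_k,y_k'$ are independent with density $p_k$. Exchanging them turns one update into the other, so $(\mathcal R_k,\xi_k,y_{k+1})$ has the same law in both. Adding the next performances completes the induction.

Under $\mathbb P_1$ we have $y_k=y_1+\delta x_k$ and $|y_k|\le\delta/16$, so $|x_k|\le1/8$. Since $x_k$ is a function of the record, this bound also holds almost surely under $\mathbb P_0$.

**Step II: the two mixtures.** Run Step I independently for all objects. If comparison $t$ falls in epoch $k$ of object $j$, set

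$$
X_{t,j}=x_{j,k}+g_j-\min_{i\in e_t}g_i .
$$

Then $|X_{t,j}|\le5/8$. Add $\delta g_j/2$ to the performance of each $j\in e_t$, and rank the results in decreasing order. By the Gumbel representation of the PL model, the ranking has conditional law PL with log-scores $y_{j,k}+\delta g_j/2$.

Up to a constant on each edge, these scores equal $u_j^*+X_{t,j}v^*$, where

$$
\begin{aligned}
\text{under }\mathbb P_0:&\qquad u_j^*=y_{j,1}+\delta g_j/2,&v^*&=0;\\
\text{under }\mathbb P_1:&\qquad u_j^*=y_{j,1}-\delta g_j/2,&v^*&=\delta.
\end{aligned}
$$

Center $u^*$, whose range is at most $3/8$. Let $\mathcal F_t$ contain all draws through comparison $t$, including the resampling for epochs that end there. Conditionally on $(y_{j,1})_j$, each construction is a mechanism.

The data are the same function of the records in both constructions, which proves part 1. Part 2 follows from (B.1). Since $S$ is a function of the data, it remains to prove part 3 under $\mathbb P_1$.

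**Step III: the posteriors stay spread out.** Let $\tau_k=\mathbb E\int|p_k'(y)|\,dy$. Each $p_k$ is continuously differentiable with compact support.

Given $\mathcal R_k$, the joint density of $(y_{k+1},\xi_k)$ is $p_k(y)p_k(y-\xi)$. The conditional density of $y_{k+1}$ given $\xi_k$ therefore has a derivative of expected $L^1$ norm at most

$$
\iint\big|\partial_y\{p_k(y)p_k(y-\xi)\}\big|\,dy\,d\xi\le2\int|p_k'|.
$$

By the same product rule, conditioning on $T$ performances adds at most the expected absolute value of their location score. This is at most $\sqrt T$, because the Gumbel location family has Fisher information one. Hence

$$
\tau_1\le32/\delta+\sqrt{T_1},\qquad \tau_{k+1}\le2\tau_k+\sqrt{T_{k+1}},
$$

and induction gives $\tau_k\le9\sqrt{T_k}$.

For $k\ge2$, call $(j,k)$ *diffuse* if $\|p_{j,k-1}\|_\infty\le18\sqrt{T_{k-1}}$. Since $\|p\|_\infty\le\frac12\int|p'|$, Markov's inequality shows that each pair is diffuse with probability at least $3/4$. This event is determined before $y_{j,k}$ is drawn.

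**Step IV: decoupling.** Let $J_j$ be the number of epochs completed by $j$. Then $J_j\lesssim\log n$ and $2+\delta^2\deg(j)\le16^{J_j+2}$. For $C_0\ge36$, the number of pairs $(j,k)$ with $2\le k\le J_j$ is therefore at least $\Lambda/3-3n\ge\Lambda/4$.

For each $j\in e_t$, fix a broken pair of $e_t$ containing $j$, and call its other endpoint the opponent of $j$. Given $U\subset[n]$, call $(j,k)$ *good* if $2\le k\le J_j$, $j\in U$, and the opponent lies outside $U$ in at least half of the comparisons in that epoch.

For a uniformly random $U$, symmetry shows that each such pair is good with probability at least $1/4$. Fix $U$ for which the set $\mathcal G$ of good pairs has size at least $\Lambda/16$.

Let $Z$ count the pairs that are both good and diffuse. Its mean is at least $3|\mathcal G|/4$. The contributions of different objects are independent, and their squared ranges sum to $O(|\mathcal G|\log n)$. By Hoeffding's inequality,

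$$
\mathbb P_1\{Z<\Lambda/32\}\le e^{-cn/\log n}. \tag{B.2}
$$

**Step V: the cyclic energy.** Let $q$ list the differences of the current levels across the broken pairs. Then $\|q\|_\infty\le\delta$ and $\delta K-q\in\mathrm{range}(Q^\top)$. Consequently,

$$
\delta^2S=\min_a\|Q^\top a+q\|_2^2 .
$$

Fix $\gamma\in\mathbb R^n$. The broken pairs joining objects in $U$ to their opponents outside $U$ are all distinct. Averaging within each good epoch gives

$$
\|Q^\top\gamma+q\|_2^2\ge\sum_{(j,k)\in\mathcal G}\frac{T_k}2\,(y_{j,k}-c_{j,k})^2,
$$

where the centers $c_{j,k}$ depend only on $\gamma$ and the processes outside $U$.

Condition on those processes. Given the past of object $j$, the level $y_{j,k}$ has density $p_{j,k-1}$. For a diffuse pair, the conditional mean of $\exp\{-\lambda T_k(y_{j,k}-c_{j,k})^2/4\}$ is thus at most

$$
18\sqrt{T_{k-1}}\sqrt{\frac{4\pi}{\lambda T_k}}\le\frac{16}{\sqrt\lambda}=:\rho .
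$$

For any other pair it is at most one. Successive conditioning, together with independence between objects, yields

$$
\mathbb E_1\Big[\rho^{-Z}e^{-\frac\lambda2\|Q^\top\gamma+q\|_2^2}\Big]\le1.
$$

Choose the constant $\lambda$ so that $\rho=e^{-96}$. Then $\rho^{-Z}\ge e^{3\Lambda}$ whenever $Z\ge\Lambda/32$.

Now integrate over $\gamma\sim\mu$. If $a$ attains the minimum defining $\delta^2S$, then

$$
\|Q^\top\gamma+q\|_2^2=\delta^2S+\|Q^\top(\gamma-a)\|_2^2.
$$

Lemma 1 with $y=0$ and $\alpha=1$ gives

$$
\mathbb E_1\Big[\mathbb I_{\{Z\ge\Lambda/32\}}e^{-(1+\lambda/2)\delta^2S}\Big]\le\exp\Big\{-3\Lambda+\frac\Lambda2+Mn+\frac n2\log(1+\lambda)\Big\}\le e^{-2\Lambda},
$$

provided $C_0$ is large enough. By Markov's inequality and (B.2), the event $(1+\lambda/2)\delta^2S\le\Lambda$ has probability at most $e^{-\Lambda}+e^{-cn/\log n}$. This proves part 3. $\square$

### B.2 Proof of Proposition 1

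Let $\nu$ be uniform on the cube $[-\delta/16,\delta/16]^n$. Let $P_y$ be the BT law with utilities $y+\delta g/2$, and put $P=\int P_y\,d\nu(y)$.

For $e_t=(i,j)$, let $o_t$ be the log-odds under $P$ that $j$ wins, given the earlier results. It lies within $\delta/8$ of $\delta(g_j-g_i)/2$. Set

$$
X_{t,i}=0,\qquad X_{t,j}=o_t/\delta+(g_j-g_i)/2,
$$

so that $|X_{t,j}|\le5/8$.

Under $\mathbb P_0$, take $y\sim\nu$, $u^*=y+\delta g/2$ and $v^*=0$. Under $\mathbb P_1$, take $u^*=-\delta g/2$ and $v^*=\delta$, which gives conditional log-odds $o_t$. Center the utilities in both cases. The results have law $P$ under both mixtures, so parts 1 and 2 hold.

For part 3, we bound the statistic

$$
\Psi=\max_y\log\{P_y(\pi)/P(\pi)\}
$$

from below under $\mathbb P_0$ and from above under $\mathbb P_1$. Here $\pi$ denotes all the results. The maximum is over the cube and is attained at $\hat y$.

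**Lower bound.** Apply (A.1) and Lemma 2 at radius zero. Under $P_y$, with probability at least $1-e^{-n}$, the point $y$ belongs to

$$
B(\hat y)=\{x:\|Q^\top(x-\hat y)\|_2^2\le Cn\}.
$$

On $\{\Psi\le\Lambda/8\}$ we have $P_y(\pi)\le e^{\Lambda/8}P(\pi)$ throughout the cube. Summing over $\pi$ and integrating over $y$ gives

$$
\mathbb P_0\{\Psi\le\Lambda/8\}\le e^{-n}+e^{\Lambda/8}\sup_{\hat y}\nu(B(\hat y)).
$$

Inside the cube, $B(\hat y)$ lies in the ellipsoid $(x-\hat y)^\top(QQ^\top+\delta^{-2}I)(x-\hat y)\le Cn$. Comparing volumes,

$$
\nu(B(\hat y))\le e^{Cn}\det(I+\delta^2QQ^\top)^{-1/2}.
$$

By the matrix-forest theorem, this determinant is the sum of $\delta^{2|F|}$ over rooted spanning forests $F$, where $|F|$ counts edges.

In a maximum cut, at least half of the edges at each vertex cross the cut. Make all vertices on one side roots. Let each vertex on the other side either be a root or attach by one crossing edge. This gives a lower bound on the determinant, and interchanging the sides gives another. Their product is

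$$
\det(I+\delta^2QQ^\top)^2\ge\prod_j\{1+\delta^2\deg(j)/2\}=2^{-n}e^{\Lambda}.
$$

Thus $\Psi>\Lambda/8$ with probability at least $1-2e^{-n}$, if $C_0$ is large.

**Upper bound.** Under $\mathbb P_1$, (A.1) gives $\Psi\le\langle\varepsilon,z\rangle-c_1\|z\|_2^2$ for some $z=Q^\top a-\delta K$. Decompose $z=z_0+z_1$ orthogonally, with $z_1\in\mathrm{range}(Q^\top)$ and $\|z_0\|_2^2=\delta^2S$.

Apply (A.4) at radius zero to $z_1$. Apply (A.3) at radius $\tau\delta$ to $\tau z_0$, where $\tau\ge1$ is a constant. With probability at least $1-2e^{-n}$,

$$
\Psi\le Cn+C_1\tau\delta^2S+C_1\Lambda(\tau\delta)/\tau .
$$

By (2.1), we can choose $\tau$ so that the last term is at most $\Lambda/32$. Then choose $C_0$ so that the first term is also at most $\Lambda/32$. The data have the same law under both mixtures, so $\delta^2S\gtrsim\Lambda$ with probability at least $1-4e^{-n}$. $\square$

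## C Uniform consistency

### C.1 Proof of Theorem 2

**Step I: the covariate effect.** Put $\delta=\alpha\delta_s$ for a large constant $\alpha$. If $\delta\ge3R\sqrt d$, there is nothing to prove. Otherwise work on the event of Lemma 2, and suppose $\|\hat v-v^*\|_2>\delta$.

The segment from $\theta^*$ to $(\tilde u,\hat v)$ contains a point $\theta^*+(a,b)$ with $\|b\|_2=\delta$. By concavity, its log-likelihood is at least $l(\theta^*)$. If $S\ge s$, then (A.1), (A.4) and (2.1) give

$$
\alpha^2\Lambda(\delta_s)=\delta^2s\le\|Q^\top a+Kb\|_2^2\le C(1+2\log_2\alpha)\Lambda(\delta_s).
$$

This is impossible for large $\alpha$.

**Step II: the utilities.** Write $f=\tilde u-u^*$, $b=\hat v-v^*$ and $G=\nabla_ul(\theta^*)=Q\varepsilon$. Let $\partial_jl$ denote the derivative in $u_j$ at $(\tilde u,\hat v)$. Integrating the Hessian along the segment gives

$$
\partial_jl=G_j-\sum_{t:\,j\in e_t}\ \sum_{i\in e_t\setminus\{j\}}w_{t,ij}\{f_j-f_i+(X_{t,j}-X_{t,i})^\top b\}, \tag{C.1}
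$$

with symmetric weights $w_{t,ij}\asymp1$. Optimality in the box and shift invariance give

$$
\partial_jl\ge0\ \text{ if }f_j>-R,\qquad \partial_jl\le0\ \text{ if }f_j<R,\qquad\sum_j\partial_jl=0. \tag{C.2}
$$

It follows that $\sum_{j\in U}\partial_jl\ge0$ for every upper level set $U=\{f\ge x\}$. For $x<0$, this is seen by summing over the complement.

By (A.2), $\sum_{j\in U}G_j$ is sub-Gaussian with variance proxy $O(|\partial U|)$ for each fixed $U$. A union bound shows that, with probability at least $1-n^{-M}$, every $U$ satisfies

$$
\Big|\sum_{j\in U}G_j\Big|\lesssim\sqrt{|\partial U|\min\{|U|,|U^c|\}\log n}\le|\partial U|\sqrt{\frac{\log n}{h_{\mathcal H}}}.
$$

Sum (C.1) over a nonempty proper upper level set $U$. The pairs inside $U$ cancel, and every remaining difference $f_j-f_i$ is positive. With $\eta=\|b\|_2+\sqrt{\log n/h_{\mathcal H}}$, we obtain

$$
\sum_{e\in\partial U}\big(\max_ef-\min_ef\big)\le C\eta|\partial U|.
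$$

Thus $f$ varies by at most $2C\eta$ on at least half of the boundary edges. The sets

$$
U_k=\{f\ge\max f-2C\eta(k-1)\}
$$

therefore form a weakly admissible sequence until they reach $[n]$. Hence $\|\hat u-u^*\|_\infty\le\max f-\min f\le2C\eta\Delta_{\mathcal H}$. $\square$

### C.2 Proof of Corollary 1

For the upper bounds we may assume $s\lesssim N$, since otherwise $\{S\ge s\}$ is empty. Then $\delta_s\gtrsim n^{-M}$. The errors are bounded on the exceptional event in Theorem 2, so its bounds also hold in expectation.

For the lower bounds, put $\delta'=\min\{1,\delta_s\}$, so that $s\le\Lambda(\delta')/\delta'^2$. By (2.1), there is a constant $\alpha$ for which $\delta=\delta'/\alpha$ satisfies $c_0\Lambda(\delta)/\delta^2\ge s$. If the constant in the corollary is large enough, then also $\Lambda(\delta)\ge C_0n$.

Apply Theorem 1 to two objects at distance $\mathrm{diam}(\mathcal H)$. The event $S\ge s$ has probability at least $1/2$. For any estimator, $|\hat v|+|\hat v-\delta|\ge\delta$, so its risks under the two mixtures sum to at least $\delta/2$.

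If $\hat u_{j_0}\le\hat u_{j_1}$, the entrywise error under $\mathbb P_0$ is at least $\varrho/2$. Otherwise, the same holds under $\mathbb P_1$. These two risks sum to at least $\varrho/4$. $\square$

## D Random designs

### D.1 Properties of a season

Let $A_{ij}$ count the edges of a given season that contain both $i$ and $j$, with $A_{ii}=0$. Let $\mathcal L_A=\mathrm{diag}(A\mathbf 1)-A$.

**Lemma 3.** *With probability at least $1-n^{-2}$, every season satisfies*

$$
(A\mathbf 1)_j\asymp D\ \text{ for all }j,\qquad \lambda_2(\mathcal L_A)\gtrsim D,\qquad\|A-\mathbb EA\|_{\mathrm{op}}\lesssim\sqrt{D\log n}.
$$

*If $D\ge\log^{3/2}n$, it also satisfies $\max_{i,j}A_{ij}\le D/\log n$.*

*Proof.* The row sums follow from the Chernoff bound.

We use the matrix Bernstein inequality (Tropp, 2012). Consider independent centered symmetric $m\times m$ matrices of norm at most $B$, whose expected squares have a sum of norm at most $V$. Their sum has norm at least $x$ with probability at most $2m\exp\{-x^2/(2V+2Bx/3)\}$.

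For both $A$ and $\mathcal L_A$, each edge contributes a bounded matrix supported on that edge. Thus $B\lesssim1$ and $V\lesssim D$, and both deviations are $O(\sqrt{D\log n})$. Since $\lambda_2(\mathbb E\mathcal L_A)\ge D/\kappa$, the spectral gap follows for large $C_*$.

Finally, put $k=\lceil D/\log n\rceil$. When $D\ge\log^{3/2}n$, we have $k\ge\sqrt{\log n}$ and

$$
\mathbb P\{A_{ij}\ge k\}\le(e\,\mathbb EA_{ij}/k)^k\le(e\kappa n^{-1/\kappa}\log n)^k.
$$

This is smaller than any fixed power of $n$. Take a union bound over pairs and seasons. $\square$

We work on this event from now on. Then $\mathcal H$ is connected, all degrees are of order $D$, and $N\asymp nD$.

Counting vertices in balls gives $\mathrm{diam}(\mathcal H)\gtrsim\log n/\log D$. Consecutive edges of a path belong to equal or overlapping seasons, so $\Gamma\le\mathrm{diam}(\mathcal H)+1$. Therefore

$$
1\lesssim\frac{\log n}{\log D},\qquad \Gamma+\frac{\log n}{\log D}\lesssim\mathrm{diam}(\mathcal H). \tag{D.1}
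$$

### D.2 Proof of Theorem 3

The two sides of (2.2) have the same order here. By (D.1), it suffices to prove the lower bound with $\mathrm{diam}(\mathcal H)$ and the upper bound with $\Gamma+\log n/\log D$.

**Step I: lower bound.** We have $\delta_s^2D\gtrsim N/s\ge1/c_*$. For small $c_*$, Corollary 1 applies and gives the term $\min\{1,\mathrm{diam}(\mathcal H)\delta_s\}$.

Its proof also supplies a realization of the covariates with $S\ge s$. Use this realization as a fixed design, with $v^*=0$. Consider the $n$ centered utility vectors having a single spike of height $\tau=c\sqrt{\log n/D}$. They are $\tau$-separated in $\ell_\infty$. Each has Kullback–Leibler divergence $O(\tau^2D)$ from the model with zero utilities. For small $c$, Fano's inequality gives $\mathfrak R_u(s)\gtrsim\tau$.

For the upper bound we may assume $D\ge\log^{3/2}n$. Otherwise $\delta_s\log n/\log D\gtrsim1$, and any bounded estimator suffices.

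**Step II: noise within a season.** Let $G$ now be the utility score at $\theta^*$ from one season's comparisons. The proof of (A.2), applied to these comparisons, gives $\mathbb Ee^{\langle G,x\rangle}\le e^{CD\|x\|_2^2}$.

Let $\alpha$ be a nonzero nonnegative vector, let $\gamma$ be an independent standard Gaussian vector, and put $\tau=(4CD\|\alpha\|_\infty)^{-1}$. The usual Gaussian linearization gives

$$
\mathbb Ee^{\frac\tau2\sum_i\alpha_iG_i^2}=\mathbb Ee^{\sum_i\sqrt{\tau\alpha_i}\,\gamma_iG_i}\le\mathbb Ee^{CD\tau\sum_i\alpha_i\gamma_i^2}\le e^{2CD\tau\|\alpha\|_1}.
$$

Hence $\sum_i\alpha_iG_i^2\lesssim D(\|\alpha\|_1+\|\alpha\|_\infty\log n)$ with probability at least $1-n^{-M-3}$.

Take for $\alpha$ the coordinate vectors, the vector $\mathbf 1$, and the rows of $A$. By Lemma 3 and Cauchy–Schwarz, with probability at least $1-n^{-M}$ every season satisfies

$$
\|G\|_\infty\lesssim\sqrt{D\log n},\qquad\|G\|_2\lesssim\sqrt{mD},\qquad\big\|A|G|\big\|_\infty\lesssim D^{3/2}. \tag{D.2}
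$$

**Step III: fitting one season.** Fix $v=\hat v$ and maximize the season's likelihood over utilities in $[-2R,2R]^m$. Let $f$ be the error and $\bar f$ its mean. Put

$$
b=\hat v-v^*,\qquad\beta=|b|+D^{-1/2},\qquad\eta=\sqrt{\frac{\log n}D}+\beta\,\frac{\log n}{\log D}.
$$

We claim that

$$
\|f-\bar f\mathbf 1\|_2\lesssim\sqrt m\,\beta,\qquad\|f-\bar f\mathbf 1\|_\infty\lesssim\eta. \tag{D.3}
$$

Both (C.1) and (C.2) hold for the season's likelihood. The former becomes

$$
\partial_jl=G_j-\sum_iW_{ij}(f_j-f_i)+O(D|b|), \tag{D.4}
$$

where $W$ is symmetric and $W_{ij}\asymp A_{ij}$.

By (C.2), $\sum_j(f_j-\bar f)\partial_jl\ge0$. Multiply (D.4) by $f_j-\bar f$, sum over $j$, and use the spectral gap. This yields

$$
D\|f-\bar f\mathbf 1\|_2\lesssim\|G\|_2+D\sqrt m\,|b|,
$$

which proves the first bound in (D.3).

For the second, let $P=\mathrm{diag}(W\mathbf 1)^{-1}W$. This is a stochastic matrix with $P\le CA/D$ entrywise. Let $r=C(|G|/D+|b|\mathbf 1)$, with $C$ large. By (D.2),

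$$
\|r\|_\infty\lesssim\sqrt{\log n/D}+\beta,\qquad\|Pr\|_\infty\lesssim\beta .
$$

For every probability row vector $p$, Lemma 3 gives

$$
\|pP\|_2\le\frac CD\|pA\|_2\le\frac C{\sqrt m}+C\sqrt{\frac{\log n}D}\,\|p\|_2\le\frac C{\sqrt m}+D^{-1/7}\|p\|_2 .
$$

For $k=\lceil4\log n/\log D\rceil$, the rows of $P^k$ therefore have Euclidean norm $O(m^{-1/2})$. Iterating an inequality $\phi\le P\phi+r$ gives $\phi\le P^k\phi+r+\sum_{i=1}^{k-1}P^ir$. Consequently,

$$
0\le\phi\le P\phi+r\ \text{ and }\ \|\phi\|_2\lesssim\sqrt m\,\beta\quad\Longrightarrow\quad\|\phi\|_\infty\lesssim\eta. \tag{D.5}
$$

Suppose $\bar f\ge0$; the other case is symmetric. By (C.2) and (D.4), the negative part $f_-$ satisfies $f_-\le Pf_-+r$. Also $\|f_-\|_2\le\|f-\bar f\mathbf 1\|_2$. Thus (D.5) gives $f_j\ge-C\eta$ for all $j$.

If $C\eta\ge R$, the claim follows from $\|f\|_\infty\le3R$. Otherwise, (C.2) shows that all $\partial_jl$ are nonnegative and sum to zero, so all vanish. Then (D.5) applies to $|f-\bar f\mathbf 1|$, which proves (D.3).

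When $L=1$, we can take $\tilde u$ as the season's fit. This proves the bound for $\hat u$.

**Step IV: aligning the seasons.** Take a breadth-first spanning tree of the overlap graph. Working outward from the root, shift each season's fit so that its mean on the overlap with its parent agrees with the parent's.

Each overlap has at least $m/\kappa$ objects. By the first bound in (D.3), the mean errors of a shifted fit and its parent differ by $O(\beta)$. The mean errors of any two seasons thus differ by $O(\Gamma\beta)$.

Give each object its value in any season containing it. Center the resulting vector and clip its entries to $[-R,R]$. Its entrywise error is $O(\eta+\Gamma\beta)$.

On $\{S\ge s\}$, Theorem 2 gives $\beta\lesssim\delta_s$ outside an event of probability $2n^{-M}$. All exceptional events contribute $O(n^{-M})$ to the risk, which is absorbed by $\delta_s$. $\square$

### D.3 Proof of Proposition 2

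Put $\eta_0=C\log n/\sqrt D$. We may assume $\eta_0\le1$. Let $z^*=Q^\top u^*+Kv^*$ be the vector of true log-odds on the broken pairs.

By Theorem 2 and (D.3), the season fits and $\hat v$ give an estimate $\hat z$ with $\|\hat z-z^*\|_\infty\le\eta_0$, outside an event of probability $O(n^{-M})$. Both vectors lie in a fixed linear space of dimension $O(n)$. Their restrictions to one season lie in a fixed space of dimension $O(m)$.

Let $F$ be the logistic function, and let $Y_r$ indicate that $j$ beats $i$ on the broken pair $r=(i,j)$. The pairwise marginals of PL give $\mathbb EY_r=F(z_r^*)$. Define

$$
\psi_r=\hat z_r+\frac{Y_r-F(\hat z_r)}{F'(\hat z_r)}.
$$

A Taylor expansion yields

$$
\psi_r-z_r^*=\frac{Y_r-\mathbb EY_r}{F'(z^*_r)}+(Y_r-\mathbb EY_r)\Big\{\frac1{F'(\hat z_r)}-\frac1{F'(z_r^*)}\Big\}+O(\eta_0^2).
$$

Let $\phi$ be a fixed unit vector. Put $n'=m$ if it is supported on one season, and $n'=n$ otherwise. Comparisons are independent, so Hoeffding's inequality bounds the inner product of $\phi$ with the first term by $O(\sqrt{\log n})$.

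For the second term, use Hoeffding's inequality on a $1/N$-net, in $\ell_\infty$, of the possible values of $\hat z$. The net has $e^{O(n'\log n)}$ points, so the bound is $O(1+\eta_0\sqrt{n'\log n})$. The third term contributes $O(\eta_0^2\sqrt{n'D})$. With probability at least $1-n^{-M-3}$, the bound $\|\hat z-z^*\|_\infty\le\eta_0$ therefore implies

$$
|\langle\phi,\psi-z^*\rangle|\lesssim\sqrt{\log n}+\eta_0^2\sqrt{n'D}. \tag{D.6}
$$

Let $K^\perp$ be the projection of $K$ orthogonally to $\mathrm{range}(Q^\top)$. It is nonrandom because the covariates are fixed. Since $\langle K^\perp,z^*\rangle=Sv^*$, (D.6) shows that $\check v=\langle K^\perp,\psi\rangle/S$ has error $O(\zeta)$, where

$$
\zeta=\eta_0^2+\sqrt{\log n/(mD)}.
$$

Next let $\langle c,u^*\rangle$ be the mean utility on an overlap minus the mean utility on one of its two seasons. Then $\|c\|_2\lesssim m^{-1/2}$. By the spectral gap, there is a vector $\phi$ on that season's broken pairs with $Q\phi=c$ and $\|\phi\|_2\lesssim(mD)^{-1/2}$. In particular, $\|\phi\|_1\lesssim1$. By (D.6), $\langle\phi,\psi-K\check v\rangle$ estimates this contrast with error $O(\zeta)$.

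Adding these contrasts along the spanning tree estimates all differences of season means with error $O(\Gamma\zeta)$. Combine them with the centered season fits, whose errors are $O(\eta_0)$. Centering and clipping as before completes the proof. $\square$
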